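\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\D}{\mathbf{D}}
\newcommand{\bbf}{\mathbf{f}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bbeta}{\boldsymbol{\beta}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\vect}{\operatorname{vec}}

\title{An Elementary Analysis of the Data-Adaptive Weights\\ in Federated One-Shot Ensemble Clustering}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Institutions that cannot pool their data can still cluster jointly by combining locally fitted models. The FONT algorithm of Duan, Xiong, Liu, Liao and Cai does so by averaging local distance matrices with spectral weights. We give a one-page proof of their main theorem in its original setting: distance matrices built from a metric on a fixed number of clusters, with errors that have a sub-Gaussian variance proxy and are therefore centered. The proof consists of a dimension count and a comparison of Rayleigh quotients. It needs fewer conditions than the original statement and gives a finite-sample bound. It also shows that the weak-signal case of the theorem is empty under these hypotheses. We then treat uncentered errors when the clusters have comparable sizes and separations. For arbitrary vectors in place of distance matrices, we show that the statement is false, and we recover it, including a nonempty weak-signal case, under a uniform norm condition and a joint sub-Gaussian condition.
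\end{abstract}

\section{Introduction}

Clustering is widely used in biomedical research to find subgroups of patients, and it benefits from the large samples of multi-site studies. When records cannot leave their home institutions, each site fits its own model, and the fits have to be reconciled without true labels. The Federated One-shot Ensemble Clustering (FONT) algorithm of \citet{duan} converts each fit into a matrix of distances between subjects and takes a weighted average of these matrices. The weights come from the leading eigenvector of a matrix recording how well the fits agree. The main theorem of \cite{duan} states that the weights align with the accuracies of the local models, that the average aligns with the true distance matrix, and that no single local model does so when the signal is weak.

Weights of this kind appear in several lines of work. In multi-table analysis, STATIS \citep{lavit} and DISTATIS \citep{abdi} form a compromise between several matrices from the leading eigenvector of their cosine similarities. In ensemble learning, \citet{parisi} use a leading eigenvector to rank classifiers without labels. The closest predecessor of FONT is the method of \citet{ma} for combining data visualizations, which applies the same weighting to each row of the distance matrices and is analyzed in a signal-plus-noise model. The standard way to study such an eigenvector is to bound the operator norm of a noise matrix and apply a perturbation theorem \citep{davis,caizhang}. For FONT, this route has to deal with random normalizations and with errors that are dependent across sites.

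In this paper, we prove the main theorem of \cite{duan} without a perturbation theorem, a random matrix bound or a concentration inequality. We work in its original setting of $K$-cluster distance matrices, with $K$ fixed and errors that have a sub-Gaussian variance proxy. The proof rests on two observations. First, a variance proxy makes the errors centered, and a nonnegative estimate of a zero distance can be unbiased only if it is zero. This confines every error to one fixed space of dimension at most $K(K-1)/2$. Second, if we project on the true direction \emph{after} normalizing, the agreement matrix is exactly the rank-one matrix of the target weights plus a positive semidefinite remainder. Its leading eigenvector is then controlled by the classical Rayleigh quotient comparison \citep{eckart}. The arXiv text of \cite{duan} contains no proof of the theorem. We have not seen its supplement or the proofs in \cite{ma}, and we know of no later proof, so we do not offer a line-by-line comparison.

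The first observation shows that the hypotheses already make each local model consistent, so the weak-signal assertion holds vacuously. We therefore also examine two broader readings of the theorem, one with uncentered errors and one with arbitrary vectors in place of distance matrices. Both are false without further conditions. We prove the first for clusters of comparable sizes and separations, and the second under a uniform norm condition and a joint sub-Gaussian condition.

Section \ref{sec:method} describes the setting and states the results. Section \ref{sec:proof} contains the complete proof of the main theorem. Section \ref{sec:examples} gives the counterexamples, and Section \ref{sec:discussion} discusses limitations. The two extensions are proved in the Supplementary Material at the end of the paper.

\section{Method}\label{sec:method}

\subsection{Problem set-up}

We follow the set-up of \cite{duan}, with $N$ subjects, $M$ sites and a fixed number $K$ of latent classes. Subject $i$ has true label $y_i\in[K]$, and class $k$ has parameter $\bbeta_k$. The model fitted at site $m$ provides parameters $\hat\bbeta^{(m)}_1,\dots,\hat\bbeta^{(m)}_K$ and a label $\hat y_i^{(m)}\in[K]$ for every subject. Given a metric $d$, the oracle and local distance matrices have entries
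\begin{equation}\label{eq:D}
D_{ij}=d(\bbeta_{y_i},\bbeta_{y_j}),\qquad
\hat D^{(m)}_{ij}=d\Big(\hat\bbeta^{(m)}_{\hat y_i^{(m)}},\hat\bbeta^{(m)}_{\hat y_j^{(m)}}\Big).
\end{equation}
We write
\[
\bbf_0=\vect(\D),\qquad \bbf^{(m)}=\vect(\hat\D^{(m)})=\bbf_0+\bz_m .
\]
The true labels are held fixed, so that the signal $\bbf_0$ is nonrandom, as it is in the rate conditions of \cite{duan}. The vectors $\bbf_0$ and $\bbf^{(m)}$ are nonzero, as their normalization requires, and we put $\be=\bbf_0/\|\bbf_0\|_2$. For matrices, $\|\cdot\|$ and $\|\cdot\|_F$ denote the operator and Frobenius norms. A cosine involving a zero vector is taken to be zero.

\subsection{FONT weights}

Let $\bar F$ be the $M\times N^2$ matrix with rows $\bbf^{(m)}/\|\bbf^{(m)}\|_2$. The agreement matrix is $G=\bar F\bar F^\top$, and $\widehat\bu$ denotes any unit eigenvector for its largest eigenvalue. The spectral weights, the consensus estimator and the target weights are
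\[
\widehat\bw=(|\widehat u_1|,\dots,|\widehat u_M|)^\top,\qquad
\widetilde\bbf=\bar F^\top\widehat\bw,\qquad
\bw=\bar F\be .
\]
Thus $w_m=\cos\angle(\bbf^{(m)},\bbf_0)$ is the accuracy of the $m$-th local model. We measure the two kinds of alignment together by
\[
\gamma=\min\big\{\cos\angle(\widehat\bw,\bw),\ \cos\angle(\widetilde\bbf,\bbf_0)\big\}.
\]

\subsection{Theoretical guarantees for the weights}

The errors in \cite{duan} are sub-Gaussian with variance proxy $\sigma^2=\sigma_N^2$. We use the usual definition,
\begin{equation}\label{eq:sg}
\E\exp\langle v,\bz_m\rangle\le\exp(\sigma^2\|v\|_2^2/2)\qquad\text{for all }v\in\R^{N^2}.
\end{equation}
Expanding both sides at $v=0$ gives
\begin{equation}\label{eq:mom}
\E\bz_m=0,\qquad \E\langle v,\bz_m\rangle^2\le\sigma^2\|v\|_2^2 .
\end{equation}
Dependence across sites is described by the cross-covariances $\Omega_{jk}=\E\bz_j\bz_k^\top$, the numbers $\rho_{jk}=\|\Omega_{jk}\|/\sigma^2$, and the operator norm $\rho$ of the matrix $(\rho_{jk})$. The first result is Theorem 1 of \cite{duan}, with a finite-sample bound added.

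\begin{thm}\label{thm:main}
In model \eqref{eq:D}, let $\bz_1,\dots,\bz_M$ be identically distributed and satisfy \eqref{eq:sg}. Assume that, for a constant $c>0$ and a sequence $\tau_N$,
\begin{equation}\label{eq:norm}
\|\bz_m\|_2^2=c\sigma^2\tau_N^2(1+o_P(1))\qquad\text{for each }m,
\end{equation}
and that
\begin{equation}\label{eq:rates}
\|\bbf_0\|_2/\sigma\gg\log N+\tau_N\sqrt{\rho/M},\qquad \rho=o(M),\qquad M=o(N^2).
\end{equation}
Then the following hold as $M,N\to\infty$.
\begin{enumerate}
\item Both $\cos\angle(\widehat\bw,\bw)$ and $\cos\angle(\widetilde\bbf,\bbf_0)$ tend to $1$ in probability.
\item For each $\delta\in(0,1)$ there is a constant $C>0$ such that, if $\|\bbf_0\|_2/\sigma\le C\tau_N$, then $\max_m\cos\angle(\bbf^{(m)},\bbf_0)<1-\delta$ with probability tending to one.
\end{enumerate}
Moreover, \eqref{eq:D} and \eqref{eq:mom} alone imply that, for all $M$ and $N$,
\begin{equation}\label{eq:finite}
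\E(1-\gamma)\le K(K-1)\,\sigma^2/\|\bbf_0\|_2^2 .
\end{equation}
\end{thm}

By \eqref{eq:finite}, Part 1 needs only \eqref{eq:mom} and $\|\bbf_0\|_2/\sigma\to\infty$. The errors may have different distributions and arbitrary dependence, and the number of sites is unrestricted.

Part 2 holds for a degenerate reason. The hypotheses force $\tau_N=O(1)$, so its premise fails for all large $N$. They also force each local model to put subjects of the same true class at distance zero. Our next result allows misclassification by replacing \eqref{eq:sg} with the tail bound
\begin{equation}\label{eq:tail}
P(|\langle v,\bz_m\rangle|>t)\le2\exp\{-t^2/(2\sigma^2)\}\qquad(\|v\|_2=1,\ t>0),
\end{equation}
which does not imply centering.

\begin{thm}\label{thm:biased}
Assume the hypotheses of Theorem \ref{thm:main} with \eqref{eq:tail} in place of \eqref{eq:sg}, and put $\Delta=\max_{k,l}d(\bbeta_k,\bbeta_l)$. Suppose that, for a constant $\kappa\in(0,1)$, every class has at least $\kappa N$ subjects and $d(\bbeta_k,\bbeta_l)\ge\kappa\Delta$ for all $k\ne l$. Then Part 1 holds. In addition, $\max_m\|\bz_m\|_2=o_P(\|\bbf_0\|_2)$, and Part 2 holds vacuously.
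\end{thm}

To describe an ensemble that is consistent although none of its members is, we now drop the structure \eqref{eq:D}. Let $Z$ be the $M\times N^2$ matrix with rows $\bz_m$.

\begin{thm}\label{thm:general}
Let $\bbf_0$ and $\bbf^{(m)}=\bbf_0+\bz_m$ be nonzero vectors in $\R^{N^2}$, with $\bbf_0$ nonrandom. Assume \eqref{eq:sg} and \eqref{eq:rates}, and assume \eqref{eq:norm} in the uniform form
\begin{equation}\label{eq:unif}
\max_m\big|\,\|\bz_m\|_2^2/(c\sigma^2\tau_N^2)-1\big|=o_P(1).
\end{equation}
Then Part 2 of Theorem \ref{thm:main} holds with $C=\sqrt c\,(1-\delta)/4$. Part 1 holds if, in addition, there are nonzero positive semidefinite matrices $\Gamma$ and $\Sigma$ such that
\begin{equation}\label{eq:joint}
\begin{gathered}
\E\exp(a^\top Zv)\le\exp\{(a^\top\Gamma a)(v^\top\Sigma v)/2\}\quad\text{for all }a\in\R^M,\ v\in\R^{N^2},\\
\nu:=\|\Gamma\|\tr\Sigma+\|\Sigma\|\tr\Gamma=O\big(\sigma^2(\rho\tau_N^2+M)\big).
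\end{gathered}
\end{equation}
\end{thm}

Here the weak-signal case does occur. For example, both parts apply to independent standard Gaussian errors with $M=N$ and $\|\bbf_0\|_2=N^{3/4}$.

\begin{remark}
Under the other hypotheses of Theorem \ref{thm:general}, condition \eqref{eq:joint} holds in each of the following cases.
\begin{enumerate}
\item The errors are jointly Gaussian and $\tau_N\asymp N$. The variance of $a^\top Zv$ is at most $\sigma^2\|v\|_2^2\sum_{j,k}|a_j||a_k|\rho_{jk}\le\rho\sigma^2\|a\|_2^2\|v\|_2^2$, so we take $\Gamma=\rho I$ and $\Sigma=\sigma^2I$.
\item The errors are jointly Gaussian with $\Omega_{jk}=\Gamma_{jk}\Sigma$, where $\Gamma$ is a correlation matrix, $\|\Sigma\|=\sigma^2$ and $\tr\Sigma=c\sigma^2\tau_N^2$. Then $\|\Gamma\|\le\rho$ and $\tr\Gamma=M$.
\item The errors are independent, $\tau_N\asymp N$, and $\rho$ is bounded away from zero. We take $\Gamma=I$ and $\Sigma=\sigma^2I$.
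\end{enumerate}
\end{remark}

\section{Proof of Theorem \ref{thm:main}}\label{sec:proof}

Let $R=\bar F(I-\be\be^\top)$ be the part of $\bar F$ orthogonal to the signal. The following lemma is deterministic and does not use \eqref{eq:D}.

\begin{lemma}\label{lem}
If $\bw$ has nonnegative entries and $\|R\|<\|\bw\|_2$, then $\gamma\ge(1-\|R\|^2/\|\bw\|_2^2)^{1/2}$.
\end{lemma}

\begin{proof}
Since $\bar F=\bw\be^\top+R$ and $R\be=0$, we have $G=\bw\bw^\top+RR^\top$. Put $a=\langle\widehat\bw,\bw\rangle\ge|\langle\widehat\bu,\bw\rangle|$. Then
\[
\|\bw\|_2^2\le\lambda_{\max}(G)=\langle\widehat\bu,\bw\rangle^2+\|R^\top\widehat\bu\|_2^2\le a^2+\|R\|^2 .
\]
This gives $a>0$ and the bound for $\cos\angle(\widehat\bw,\bw)=a/\|\bw\|_2$. The decomposition $\widetilde\bbf=a\be+R^\top\widehat\bw$ is orthogonal, so $\angle(\widetilde\bbf,\bbf_0)$ is acute and its squared sine is at most $\|R\|^2/(a^2+\|R\|^2)\le\|R\|^2/\|\bw\|_2^2$.
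\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
\emph{Step 1: the errors lie in a space of bounded dimension.} If $y_i=y_{i'}$, then $\hat D^{(m)}_{ii'}$ is nonnegative with mean $D_{ii'}=0$, so it vanishes almost surely. By the triangle inequality,
\begin{equation}\label{eq:tri}
|\hat D^{(m)}_{ij}-\hat D^{(m)}_{i'j'}|\le\hat D^{(m)}_{ii'}+\hat D^{(m)}_{jj'} .
\end{equation}
Hence $\hat\D^{(m)}$, like $\D$, almost surely lies in the space of symmetric matrices whose $(i,j)$ entry depends only on $(y_i,y_j)$ and is zero when $y_i=y_j$. This space is nonrandom and has dimension at most $K(K-1)/2$. Summing \eqref{eq:mom} over an orthonormal basis of it gives
\begin{equation}\label{eq:small}
\E\|\bz_m\|_2^2\le K(K-1)\sigma^2/2 .
\end{equation}

\emph{Step 2: Part 1.} Put $\varepsilon=M^{-1}\sum_m\|\bz_m\|_2^2/\|\bbf_0\|_2^2$. The squared distance from $\bbf_0$ to the line spanned by $\bbf^{(m)}$ equals $(1-w_m^2)\|\bbf_0\|_2^2$ and is at most $\|\bz_m\|_2^2$. Therefore
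\[
\|R\|^2\le\|R\|_F^2=M-\|\bw\|_2^2\le M\varepsilon .
\]
Distances are nonnegative, so all $w_m\ge0$ and $\gamma\ge0$. If $\varepsilon<1/2$, then $\|R\|^2/\|\bw\|_2^2\le2\varepsilon<1$, and Lemma \ref{lem} gives
\begin{equation}\label{eq:det}
\gamma\ge1-2\varepsilon .
\end{equation}
This is trivially true for $\varepsilon\ge1/2$ as well. Taking expectations and using \eqref{eq:small} proves \eqref{eq:finite}. Since $\|\bbf_0\|_2/\sigma\to\infty$, Part 1 follows from Markov's inequality.

\emph{Step 3: Part 2.} By \eqref{eq:small}, $\|\bz_1\|_2^2/\sigma^2=O_P(1)$, so \eqref{eq:norm} gives $\tau_N=O(1)$. Thus, for any $C$, the premise $\|\bbf_0\|_2/\sigma\le C\tau_N$ fails for all large $N$, and Part 2 holds.
\end{proof}

\section{Counterexamples to broader statements}\label{sec:examples}

Step 1 uses both the distance structure and the centering of the errors. In this section, we show that Theorem \ref{thm:main} becomes false if either is simply deleted. The examples also explain the additional conditions in Theorems \ref{thm:biased} and \ref{thm:general}.

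\subsection{Part 1 for arbitrary vectors}

Let $M=N$ and $\|\bbf_0\|_2=\sqrt N$. Take independent $\xi_1,\dots,\xi_M\sim\mathcal N(0,1)$ and $g\sim\mathcal N(0,I_{N^2}-\be\be^\top)$, and set
\[
\bz_m=\xi_m\be+N^{-1/2}g .
\]
These errors are identically distributed and jointly Gaussian. They satisfy \eqref{eq:sg} and \eqref{eq:unif} with $\sigma=c=1$ and $\tau_N=\sqrt N$. Since $\rho_{jj}=1$ and $\rho_{jk}=1/N$ for $j\ne k$, we have $\rho<2$, so \eqref{eq:rates} holds.

However, $\max_m|\xi_m|=o_P(\sqrt N)$ and $\|g\|_2/N\to1$ in probability. All rows of $\bar F$, and hence all their convex combinations, are therefore uniformly within $o_P(1)$ of $(\be+g/\|g\|_2)/\sqrt2$. It follows that $\cos\angle(\widetilde\bbf,\bbf_0)\to1/\sqrt2$ in probability. Thus \eqref{eq:joint} cannot be omitted from Theorem \ref{thm:general}.

\subsection{Part 2 for arbitrary vectors}

Let $M=N$ and $\|\bbf_0\|_2=N^{3/4}$. Let the $\bz_m$ be independent, each equal to zero with probability $N^{-1/2}$ and standard Gaussian otherwise. Conditions \eqref{eq:sg}, \eqref{eq:norm} and \eqref{eq:rates} hold with $\sigma=c=1$, $\tau_N=N$ and $\rho\le1$. For every $C>0$, the premise of Part 2 holds for large $N$. Yet with probability $1-(1-N^{-1/2})^N\to1$ some $\bz_m$ is zero, and then $\max_mw_m=1$. Thus \eqref{eq:unif} cannot be weakened to \eqref{eq:norm} in Theorem \ref{thm:general}.

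\subsection{Part 1 for uncentered errors}

Let $N=n^2$ and $M=n$, with $n$ a multiple of $3$. Take three classes of equal size with parameters $0$, $1/N$ and $1$ on the real line, so that $\|\bbf_0\|_2\sim2N/3$. Split the subjects into $n$ groups of size $n$, and select one subject from each group, uniformly and independently. Let $b\in\{0,1\}^N$ indicate the selected subjects.

Suppose that all sites report the same three-cluster fit. It assigns the parameter $N^{1/4}$ to the selected subjects, $0$ to the remaining subjects of the first two classes, and $1$ to the rest. Then
\[
\hat\D^{(m)}-\D=N^{1/4}(b\one^\top+\one b^\top)+B .
\]
Here $|B_{ij}|$ is at most $1/N$, $2$ or $2N^{1/4}+1$ according as neither, one or both of $i,j$ are selected. Hence $\|B\|_F=O(N^{3/4})$ and $\|\bz_m\|_2^2=2N^2(1+o(1))$.

If $\|A\|_F=1$, the inner product of $A$ with the first term is $\langle v,b\rangle$, where $v=N^{1/4}(A+A^\top)\one$ has norm at most $2N^{3/4}$. The variable $\langle v,b\rangle$ has mean at most $\|v\|_2$ in absolute value. It is a sum of independent terms, each bounded by the norm of $v$ restricted to one group. Hoeffding's inequality therefore gives \eqref{eq:tail} with a parameter of order $N^{3/4}$, and so $\|\Omega_{jk}\|=O(N^{3/2})$.

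Now take $\sigma=N^{7/8}$, $\tau_N=N^{1/8}$ and $c=2$. Then $\rho/M=O(N^{-1/4})$, and \eqref{eq:norm}, \eqref{eq:rates} and \eqref{eq:tail} hold. But $\widetilde\bbf$ is a positive multiple of $\bbf^{(1)}$ and $\langle\be,\bz_1\rangle=o_P(N)$, so $\cos\angle(\widetilde\bbf,\bbf_0)\to\sqrt{2/11}$ in probability. Thus the separation condition cannot be omitted from Theorem \ref{thm:biased}.

\section{Discussion}\label{sec:discussion}

We have derived the main theorem for the FONT weights from a dimension count and the identity $G=\bw\bw^\top+RR^\top$. The same identity handles uncentered errors and arbitrary vectors under the additional conditions of Theorems \ref{thm:biased} and \ref{thm:general}.

The proof also shows a limitation of the original noise model. Its hypotheses make every local fit consistent, so the theorem does not explain the gains over local clustering observed in the simulations of \cite{duan}. Theorem \ref{thm:general} exhibits such a gain, but outside the model \eqref{eq:D}. An analysis in which each site misclassifies a fixed fraction of the subjects would have to account for the resulting bias in the local distances. We have not addressed that problem, nor the separate result of \cite{duan} on noninformative sites.

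\appendix
\setcounter{section}{0}
\renewcommand{\thesection}{S\arabic{section}}
\section*{Supplementary Material}

\section{Proof of Theorem \ref{thm:biased}}

Let $t$ be the largest absolute value, over all $m,k,l$, of the average of $\hat D^{(m)}_{ij}-D_{ij}$ on the block $\{(i,j):y_i=k,\ y_j=l\}$. Each average is the inner product of $\bz_m$ with a fixed vector of norm at most $1/(\kappa N)$. Also $\kappa N\Delta\le\|\bbf_0\|_2\le N\Delta$. By \eqref{eq:tail}, \eqref{eq:rates} and a union bound over the $K^2M$ averages,
\[
t=O_P\big(\sigma\sqrt{\log N}/N\big)=o_P(\Delta).
\]
We may therefore work on the event $3t<\kappa\Delta$.

Fix $m$, and let $r_i$ be the average of $\hat D^{(m)}_{ii'}$ over the subjects $i'$ in the true class of $i$. Since $\D$ vanishes on the diagonal blocks, the average of $r_i$ over each class is at most $t$. Averaging \eqref{eq:tri} over $i'$ and $j'$ in the classes of $i$ and $j$ gives
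\begin{equation}\label{eq:entry}
|\hat D^{(m)}_{ij}-D_{ij}|\le r_i+r_j+t ,
\end{equation}
and hence $\|\bz_m\|_1\le3tN^2$.

Choose from each class $k$ a subject $i_k$ with $r_{i_k}\le t$. By \eqref{eq:entry}, $0<\hat D^{(m)}_{i_ki_l}\le2\Delta$ for $k\ne l$. These $K$ subjects thus have distinct fitted labels, which exhaust $[K]$. Every entry of $\hat\D^{(m)}$ therefore equals some $\hat D^{(m)}_{i_ki_l}$, and so $\|\bz_m\|_\infty\le2\Delta$. Consequently
\[
\max_m\|\bz_m\|_2^2\le6t\Delta N^2=o_P(\|\bbf_0\|_2^2).
\]
Part 1 follows from \eqref{eq:det}, whose derivation used only the nonnegativity of distances. By \eqref{eq:norm}, $\sigma\tau_N=o(\|\bbf_0\|_2)$, so the premise of Part 2 fails for all large $N$. \qed

\section{Proof of Theorem \ref{thm:general}}

Put $s=\|\bbf_0\|_2$, $T=\sqrt c\,\sigma\tau_N$ and $L=(s^2+T^2)^{1/2}$. By \eqref{eq:sg} and \eqref{eq:rates},
\[
P\big(\max_m|\langle\be,\bz_m\rangle|>s/4\big)\le2M\exp\{-s^2/(32\sigma^2)\}\to0 .
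\]
Together with \eqref{eq:unif}, this shows that, with probability tending to one, $|\langle\be,\bz_m\rangle|\le s/4$ and $T/2\le\|\bz_m\|_2\le2T$ for all $m$. On this event, the identity $\|\bbf^{(m)}\|_2^2=s^2+2s\langle\be,\bz_m\rangle+\|\bz_m\|_2^2$ gives
\[
\frac L2\le\|\bbf^{(m)}\|_2\le2L,\qquad
\frac{s}{3L}\le w_m=\frac{s+\langle\be,\bz_m\rangle}{\|\bbf^{(m)}\|_2}\le\frac{3s}{L}.
\]
If $s\le C\sigma\tau_N$, then $\max_mw_m\le3C/\sqrt c<1-\delta$, which proves Part 2.

The $m$-th row of $R$ is $(I-\be\be^\top)\bz_m/\|\bbf^{(m)}\|_2$. On the same event, therefore, $\|R\|\le2\|Z\|/L$ and
\[
\frac{\|R\|}{\|\bw\|_2}\le\frac{6\|Z\|}{s\sqrt M}.
\]
Conditions \eqref{eq:rates} and \eqref{eq:joint} give $\sqrt\nu=o(s\sqrt M)$. By Lemma \ref{lem} and Markov's inequality, Part 1 follows once we show that
\begin{equation}\label{eq:op}
\E\|Z\|\le2\sqrt\nu .
\end{equation}

This is a bound of Chevet type, and we prove it by the Gaussian smoothing method of \citet{catoni}; see also \citet{zhiv}. Put $p=\tr\Gamma/\|\Gamma\|$, $q=\tr\Sigma/\|\Sigma\|$ and $\pi_{a,v}=\mathcal N(a,I/p)\otimes\mathcal N(v,I/q)$. For $\lambda>0$, define
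\[
h(x,y)=\lambda x^\top Zy-\frac{\lambda^2}2(x^\top\Gamma x)(y^\top\Sigma y),\qquad W=\int e^h\,d\pi_{0,0}.
\]
By \eqref{eq:joint} and Fubini's theorem, $\E W\le1$, so $\E\log W\le0$. For unit vectors $a$ and $v$, Jensen's inequality under $\pi_{a,v}$ gives
\[
\log W\ge\int\Big(h-\log\frac{d\pi_{a,v}}{d\pi_{0,0}}\Big)d\pi_{a,v}
\ge\lambda a^\top Zv-2\lambda^2\|\Gamma\|\|\Sigma\|-\frac{p+q}2 ,
\]
because the two quadratic forms are independent with means at most $2\|\Gamma\|$ and $2\|\Sigma\|$. Taking the supremum over $a,v$ and then expectations yields
\[
\E\|Z\|\le2\lambda\|\Gamma\|\|\Sigma\|+\frac{p+q}{2\lambda}.
\]
The minimum of the right side over $\lambda$ is $2\sqrt\nu$, which proves \eqref{eq:op}. \qed

\end{document}
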